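\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\bf Computational limits of inference for regression with lagged responses and autoregressive errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: A sparse regression can be fitted by the lasso if it contains lags of the response, and also if it has autoregressive errors. The REGARMA model contains both. We ask whether the combination remains computationally tractable, and find that it does not. For a stable, well-conditioned Gaussian model with orders $p,q$ and $s$ active predictors among $r$, the minimax squared error from $T$ observations is of order $(p+q+s\log r)/T$. We attain it in polynomial time once $T$ exceeds $p+q+s\sqrt{1+\min(p,q)}$ by a logarithmic factor. Under the $k$-part bipartite planted clique conjecture, this sample size is optimal up to logarithms: below it, efficient methods cannot tell the data from white noise. We also locate the source of the difficulty. There is no gap if the phase of the response polynomial is bounded by an angle smaller than $\pi/2$, and the full gap is present for every larger angle. The positive real condition of classical system identification is therefore a computational boundary.

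\medskip
\noindent Keywords: time series, high dimensional models, lasso, planted clique, positive real condition

\section{Introduction}

This paper concerns the number of observations that a fast algorithm needs to fit a dynamic regression with many predictors. The lasso was studied for autoregressions in \cite{nardi}, for regressions with autoregressive errors in \cite{wang}, and for regressions with ARMA errors in \cite{wu}. High-dimensional guarantees for dependent designs and errors were given in \cite{basu}, and for feasible generalised least squares in \cite{chron,nobari}. Haselimashhadi and Vinciotti \cite{hv} combined the two kinds of autoregression in the REGARMA model
\begin{equation}\label{model}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\epsilon_t,\qquad
\epsilon_t=\sum_{j=1}^q\theta_j\epsilon_{t-j}+e_t ,
\end{equation}
which they recommend as easier to implement than a regression with ARMA errors.

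The theory in \cite{hv} treats the lagged errors as observed regressors. The algorithm there replaces them by residuals from a regression of $y_t$ on $x_t$ and lags of $y_t$. That regression is in general inconsistent \cite{gril}, and the full likelihood can have several local maxima \cite{soder,betan}. Convexity can be restored by regressing freely on all the relevant lags of $x_t$ and $y_t$, as in \cite{durbin}. This inflates the $p+q+s$ nonzero parameters to as many as $p+q+s(q+1)$, and lasso theory then asks for at least that many observations. We know of no better general guarantee for an efficient method.

We ask whether the parsimony of \eqref{model} can be exploited in polynomial time. Put $m=1+\min(p,q)$. Up to logarithmic factors, the required sample sizes are as follows.
\begin{center}
\begin{tabular}{l|l}
Unlimited computation & $p+q+s$\\
Polynomial time, response phase bounded by $\gamma<\pi/2$ & $p+q+s$\\
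Polynomial time, phase bounded by $\gamma>\pi/2$ or unrestricted & $p+q+s\sqrt m$
\end{tabular}
\end{center}
The lower bound in the last row assumes a conjecture of Brennan and Bresler \cite{bb}, and everything else is unconditional. When $p=q=s$, the statistical requirement is $s$, the free regression has about $s^2$ nonzero coefficients, and the computational requirement is $s^{3/2}$.

Three lines of earlier work are close to ours. First, the positive real condition is a classical sufficient condition for the convergence of particular recursive estimators \cite{ljung}. We are not aware of a previous result making it a barrier for all efficient methods. Second, our estimation problem is bilinear, like sparse rank-one recovery \cite{lwb} and blind deconvolution \cite{arr,lljb}. We take the use of spectral bounds from that literature. The near-optimal efficient guarantees of \cite{lwb,lljb} rely on isotropic designs and peaked signals, whereas our design has an unknown spectrum and includes the response. Third, planted clique reductions in statistics go back to \cite{br,mawu}, and we use the Gaussianisation and rotation steps of \cite{bbh,bb}. Hardness results for ordinary sparse regression \cite{zwj,bdt} use ill-conditioned designs, while ours are well conditioned. The new part of the reduction is a way of hiding the clique in the phase of a stable lag polynomial.

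Section 2 sets up the estimation problem, Section 3 states the results, and Section 4 gives the algorithms. Section 5 concludes, and the proofs are collected in the Appendix.

\section{Parameter estimation of REGARMA}

Write $\phi(z)=1-\sum_j\phi_jz^j$ and $\theta(z)=1-\sum_j\theta_jz^j$, and let $L$ be the lag operator. With $a=\theta\phi$, model \eqref{model} reads
\[
a(L)y_t-\theta(L)x_t'\beta=e_t .
\]
We observe $w_t=(y_t,x_t')'\in\mathbb R^{r+1}$ for $t=1,\dots,T$ from the stationary solution. The parameter is $\Theta=(\beta,\phi,\theta)$, and a superscript $\circ$ marks true values.

\subsection{Filter representation of the model}

A \emph{filter} $g=(g^y,g^x)$ is a row of $r+1$ Laurent series with real coefficients, regarded as a function of $z=e^{i\omega}$. The Euclidean norm of its coefficients is $\|g\|_2$, and its largest Euclidean length on the unit circle is $\|g\|_\infty$. The same notation applies to scalar series. An integral without a differential is an average over the circle, and standard white noise has spectral density $I$. Define
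\[
\ip gh=\E\big[g(L)w_t\cdot h(L)w_t\big].
\]
Let $\ip gh_n$ be the corresponding average over $n$ consecutive times at which all the required leads and lags are observed. Two filters are central:
\[
g^\circ=(a^\circ,-\theta^\circ\beta^{\circ\prime}),\qquad
g^\bullet=(1,-\beta^{\circ\prime}/\phi^\circ).
\]
They return $e_t$ and $\phi^\circ(L)^{-1}\epsilon_t$. The errors are independent of the predictors, so
\begin{equation}\label{orth}
\ip{g^\circ}h=0\ \text{ if $h^y$ has only positive powers of $z$},\qquad
\ip{g^\bullet}h=0\ \text{ if }h^y=0 .
\end{equation}
In both filters the constant coefficient of the $x$ part is $-\beta^{\circ\prime}$.

Fix a constant $\kappa\ge2$. Let $\mathcal P(D,A)$ be the set of real polynomials of degree at most $D$, with constant term one and $\|\cdot\|_\infty\le A$. We use the convex sets
\[
\mathcal B=\{\beta:\|\beta\|_2\le\kappa,\ \|\beta\|_1\le\kappa\sqrt s\},\qquad
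\mathcal K=\mathcal P(p+q,\kappa^2)\times\mathcal P(q,\kappa)\times\mathcal B .
\]
Our estimators first find $(\hat a,\hat\theta,\hat\beta)\in\mathcal K$ and then set
\begin{equation}\label{phihat}
\hat\phi\in\arg\min_{\phi\in\mathcal P(p,\kappa)}\|\hat\theta\phi-\hat a\|_2 .
\end{equation}

\section{Theoretical properties}

\subsection{Assumptions}

Put $M=p+q+1$. The class $\mathcal M$ consists of the models satisfying the following conditions.
\begin{enumerate}[label=(\alph*)]
\item The $e_t$ are i.i.d.\ $N(0,\sigma^2)$ with $\kappa^{-1}\le\sigma\le\kappa$, independent of the whole process $x$.
\item For $|z|\le1$, both $|\phi(z)|$ and $|\theta(z)|$ lie in $[\kappa^{-1},\kappa]$.
\item The process $x$ is centred, stationary and Gaussian. Its unknown spectral density lies between $\kappa^{-1}I$ and $\kappa I$, and $\|\E x_tx_{t+j}'\|_{\rm op}\le\kappa e^{-|j|/(\kappa M)}$.
\item The vector $\beta$ has at most $s$ nonzero entries, and $\kappa^{-1}\le\|\beta\|_2\le\kappa$.
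\end{enumerate}
These conditions exclude unit roots, collinearity and vanishing signals. We work in the high-dimensional regime $r\ge\max(T,s^2)$, $s\ge2$, and write
\[
\eta^2=\frac{p+q+s\log r}{T}.
\]
Estimators may use $p,q,s,\kappa$ and, where it appears, the angle $\gamma$. The positive constants $c,C$ depend only on $\kappa$ and $\gamma$. We use real arithmetic and ignore the errors of convex optimisation and quadrature, which can be made smaller than any fixed power of $1/r$ in polynomial time.

\subsection{Estimation with unlimited computation}

\begin{theorem}\label{stat}
If $T\ge C(p+q+s\log r)$, there is an estimator such that, in every model of $\mathcal M$,
\begin{equation}\label{rate}
\Pr\big(\|\hat\Theta-\Theta^\circ\|_2\le C\eta\big)\ge1-1/r .
\end{equation}
For every $T$ and every estimator, some model of $\mathcal M$ has $\|\hat\Theta-\Theta^\circ\|_2\ge c\min(\eta,1)$ with probability at least $c$.
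\end{theorem}

Thus each nonzero parameter is paid for once, although the errors are unobserved. All our estimators have $\|\hat\beta\|_2,\|\hat\phi\|_\infty,\|\hat\theta\|_\infty\le\kappa$. Hence, on the event in \eqref{rate}, the fitted one-step forecast has mean squared error $\sigma^2+O(\eta^2)$ on an independent sample.

\subsection{Estimation in polynomial time}

\begin{theorem}\label{poly}
If $T\ge C(p+q+s\sqrt m)\log r$, a randomised polynomial-time estimator satisfies \eqref{rate} throughout $\mathcal M$.
\end{theorem}

Only the smaller of the two orders enters the additional term. That term disappears under a restriction on the phase.

\begin{theorem}\label{spr}
Fix $\gamma<\pi/2$. Consider the models of $\mathcal M$ with $|\arg\phi|\le\gamma$ on the unit circle. If $T\ge C(p+q+s\log r)$, a polynomial-time estimator satisfies \eqref{rate} on this subclass. The same holds for the subclass with $|\arg\theta|\le\gamma$.
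\end{theorem}

For example, Theorem \ref{spr} applies if either $\sum_j|\phi_j|$ or $\sum_j|\theta_j|$ is at most $\sin\gamma$.

\subsection{Hardness beyond the positive real condition}

The following is the $k$-part bipartite case of \cite[Conjecture 2.3]{bb}, in the form that excludes any nonvanishing advantage.

\begin{conjecture}\label{conj}
Let $N=kK$ and $r$ be polynomially related, with $k=o(\sqrt N)$ and $s=o(\sqrt r)$. Under $H_0$ we observe an $N\times r$ matrix of independent fair bits. Under $H_1$ the entries in $U\times S$ are then set to one. Here $S$ is a uniform set of $s$ columns, and $U$ contains one uniform row from each of $k$ fixed groups of $K$ rows. For every randomised polynomial-time test, the rejection probabilities under $H_0$ and $H_1$ differ by $o(1)$.
\end{conjecture}

\begin{theorem}\label{hard}
Fix $\gamma>\pi/2$ and $\kappa\ge\kappa_0(\gamma)$. Suppose that $m\to\infty$, $r\le m^{O(1)}$, $s^2=o(r)$ and
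\[
p+q<T\le s\sqrt m/\log^4r .
\]
There is a prior on the models of $\mathcal M$ with $|\arg\phi|\le\gamma$, under which $\operatorname{Var}(y_t)=1+o(1)$ and $\sigma^2$ is a constant smaller than one, with the following property. If Conjecture \ref{conj} holds, then for randomised polynomial-time procedures, on average over the prior:
\begin{enumerate}[label=(\roman*)]
\item no test distinguishes the sample from standard white noise in $\mathbb R^{r+1}$ with nonvanishing advantage;
\item every estimator satisfies $\Pr\big(|\cos\angle(\hat\beta,\beta^\circ)|\ge m^{-1/4}\big)\to0$;
\item every forecast of $y_T$, based on the rest of the sample and on a second independent sample, has mean squared error at least $1-o(1)$.
\end{enumerate}
\end{theorem}

When $p+q+s\log r\ll T\le s\sqrt m/\log^4r$, exhaustive search is consistent, but no efficient method improves on the forecast zero. By (ii), applied to the indicator of a selected set, an efficient choice of $s$ predictors finds only a vanishing fraction of the active ones.

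In the hard models, each active predictor contains a weak filtered copy of $y$. The filter has a different secret delay in each frequency band, so the dependence is spread thinly over lags and predictors. Some of it would survive at lag zero if $\phi$ were positive real. Indeed, with $f_x$ the spectral density of $x$,
\[
\beta'\E x_ty_t=\int\operatorname{Re}(1/\phi)\,\beta'f_x\beta .
\]
Lemma \ref{profile} shows that any excess of phase over $\pi/2$ is enough to cancel this term.

\begin{remark}
The gap needs all three components of the model. It is absent when $p$ or $q$ is bounded, by Theorem \ref{poly}. It is also absent when the predictors are serially uncorrelated, since $y_t-x_t'\beta^\circ$ is then uncorrelated with $x_t$ and the ordinary lasso estimates $\beta^\circ$. The latter argument applies as well to a regression with ARMA errors, whatever the serial dependence of $x$. For the estimation of $\beta$, REGARMA is therefore the harder of the two models.
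\end{remark}

\section{Algorithm}

We compute a pilot estimate of $\beta^\circ$ with a small constant error and then refine it. Both pilots start from $g=(1,0)$, run for $J$ rounds, and return minus the constant coefficient of $g^x$. They use a small constant $\delta$, chosen in the proofs, and $J=\lceil C\delta^{-1}\log(1/\delta)\rceil$. A subscript $\delta$ marks a constant that may also depend on $\delta$.

\paragraph{General pilot (Theorem \ref{poly}).}
This is a Frank--Wolfe iteration \cite{fw}, with a screening step in the spirit of \cite{jl}. Let
\[
F_Q(\omega)=\Big|Q^{-1}\sum_{j=0}^{Q-1}e^{ij\omega}\Big|^2,\qquad \omega_l=2\pi l/Q,
\]
so that $\sum_{l=0}^{Q-1}F_Q(\omega-\omega_l)=1$. Take $Q=C_\delta m$. Identify $\zeta\in[-1,1]^{2Q}$ with a vector in $\mathbb C^Q$. Obtain $\alpha_\zeta$ from $\sum_l\zeta_lF_Q(\omega-\omega_l)$ by taking the real parts of its coefficients. Then $\|\alpha_\zeta\|_\infty\le\sqrt2$.

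Cut the sample into $4J$ equal blocks and discard every second one. Each round uses two new blocks, as follows.
\begin{enumerate}
\item Let $G$ have entries $\E[g(L)w_t\cdot x_{t-j,k}]$, for $|j|<Q$ and $k\le r$, and columns $G_k$. Compute its sample versions $\hat G$ and $\check G$ on the two blocks. Put $\hat S=\{k:\hat G_k'\check G_k\ge\delta^2/s\}$.
\item Find $\zeta$ for which $\|\hat G_{\hat S}'\alpha_\zeta\|_2$ is at least half its maximum. Let $b$ be the unit vector supported on $\hat S$ in the direction of $\hat G_{\hat S}'\alpha_\zeta$, or zero if that vector vanishes.
\item If $q\le p$, let $a$ minimise $\ip g{(a,0)}_n$ over $\mathcal P(p+q,\kappa^2)$, using the first block. If $p<q$, let $a=1$.
\item Put $h=(a,-2\kappa^2\alpha_\zeta b')$ and replace $g$ by $(1-\delta)g+\delta h$.
\end{enumerate}
Step 2 maximises a positive semidefinite quadratic form over a cube. By Nesterov's theorem \cite{nest}, semidefinite relaxation with random rounding achieves $2/\pi$ of the maximum in expectation. The best of $O(\log r)$ roundings therefore suffices, with probability at least $1-r^{-2}$.

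\paragraph{Positive real pilot (Theorem \ref{spr}).}
Each round uses the whole sample. Maximise the affine objective $\ip gh_n$ over
\begin{equation}\label{dir}
h=\chi g-(\phi,-\beta'),\qquad \phi\in\mathcal P(p,\kappa),\quad\beta\in\mathcal B,
\end{equation}
and replace $g$ by $g-\delta h$. If the phase condition concerns $\phi$, impose $\chi=\phi$. If it concerns $\theta$, let $\chi$ range over $\mathcal P(C_\delta(q+1),\kappa)$.

\paragraph{Refinement.}
Let $\tilde\beta$ be the projection of the pilot onto $\mathcal B$, and let $\tilde\theta=1$. Solve the penalised Gauss--Newton problem
\begin{equation}\label{gn}
\min_{(a,\theta,\beta)\in\mathcal K}\ \ip gg_n+\lambda\|\beta\|_1,\qquad
g=\big(a,\,-\tilde\theta\beta'-(\theta-\tilde\theta)\tilde\beta'\big),
\end{equation}
with $\lambda=C\eta/\sqrt s$. Replace $(\tilde\theta,\tilde\beta)$ by the solution, repeat $O(\log T)$ times, and finish with \eqref{phihat}.

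\section{Conclusion}

Combining lagged responses with autoregressive errors costs nothing in the statistical rate. In polynomial time it replaces $s$ by $s\sqrt{1+\min(p,q)}$ in the required sample size, subject to Conjecture \ref{conj}. The critical phase of the response polynomial is $\pi/2$. The conditioning constant $\kappa_0(\gamma)$ of our hard models is not uniform as $\gamma$ decreases to $\pi/2$, and we do not treat the boundary case. We also leave open the exact logarithmic factors, and whether $\pi/2$ is critical for the error polynomial. The algorithms serve to establish the thresholds, and their constants have not been tuned for practical use.

\section{Appendix (Proofs of the theorems)}

The filter mapping $(e,x)$ to $w$ and its inverse are bounded on the circle. The spectral density $f_w$ thus lies between $cI$ and $CI$, and $\ip hh\asymp\|h\|_2^2$. We also use a standard fact. If two centred Gaussian laws have covariances between $cI$ and $CI$, then
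\begin{equation}\label{kl}
2\,\mathrm{TV}^2\le\mathrm{KL}\le C\|\Sigma-\tilde\Sigma\|_F^2 .
\end{equation}
For $T$ consecutive values of stationary processes with densities $f,\tilde f$, we have $\|\Sigma-\tilde\Sigma\|_F^2\le T\int\|f-\tilde f\|_F^2$.

For a vector $b$, put $|b|_s=\|b\|_2+\|b\|_1/\sqrt s$. Given a degree bound $D$, let $\|g\|_*$ be the infimum of $\sum_i\|\alpha_i\|_\infty|b_i|_s$ over representations $g=\sum_i\alpha_ib_i'$. Here the $\alpha_i$ are scalar trigonometric polynomials of degree at most $D$ with real coefficients.

\begin{lemma}\label{dev}
Let $D\le C_0M$, $n\ge T/C_0$ and $\eta\le1$. With probability at least $1-r^{-2}$, simultaneously for all $\alpha$ and $g$ of degree at most $D$ and all $b\in\mathbb R^{r+1}$,
\[
|\ip{\alpha b'}g_n-\ip{\alpha b'}g|\le C_1\eta\,(\|\alpha\|_2+\eta\|\alpha\|_\infty)\,|b|_s\,\|g\|_* ,
\]
where $C_1$ depends on $C_0$ and $\kappa$. In particular, $|\ip hg_n-\ip hg|\le2C_1\eta\|h\|_*\|g\|_*$.
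\end{lemma}

\begin{proof}
Fix $h$ and $g$. The two filtered series are linear images $U\xi$ and $V\xi$ of one standard Gaussian vector, with
\[
\|U\|_F\le C\sqrt n\|h\|_2,\qquad \|U\|_{\rm op}\le C\|h\|_\infty,\qquad \|V\|_{\rm op}\le C\|g\|_\infty .
\]
The Hanson--Wright inequality \cite{rv} gives, with probability at least $1-2e^{-u}$,
\begin{equation}\label{hw}
|\ip hg_n-\ip hg|\le C\big(\|h\|_2\sqrt{u/n}+\|h\|_\infty u/n\big)\|g\|_\infty .
\end{equation}
Take $h=\alpha b'$ and $g=\tilde\alpha\tilde b'$ with $s$-sparse $b,\tilde b$. Choose $1/8$-nets of the following unit balls, each in its own norm: $\|\cdot\|_2+\eta\|\cdot\|_\infty$ for $\alpha$, $\|\cdot\|_\infty$ for $\tilde\alpha$, and $\|\cdot\|_2$ on each support for $b$ and $\tilde b$. The product of the nets has at most $\exp\{C(D+s\log r)\}$ points.

The deviation is linear in each of its four arguments, so its supremum is at most twice its maximum over the nets. A union bound in \eqref{hw} proves the claim for sparse vectors. A general $b$, cut into blocks of $s$ entries in decreasing order of magnitude, is a sum of $s$-sparse vectors whose Euclidean norms total at most $|b|_s$. Linearity completes the proof.
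\end{proof}

For an estimate in $\mathcal K$, write $\Delta a,\Delta\theta,\Delta\beta$ for its errors, and put $d^2=\|\Delta a\|_2^2+\|\Delta\theta\|_2^2+\|\Delta\beta\|_2^2$. Let $\tilde\theta\in\mathcal P(q,\kappa)$ and $\tilde\beta\in\mathcal B$, with $\|\tilde\beta\|_2\ge1/(2\kappa)$, and consider
\begin{equation}\label{hform}
h=(\Delta a,\,-\tilde\theta\Delta\beta'-\Delta\theta\,\tilde\beta').
\end{equation}
The constant coefficient of $h^x$ is $-\Delta\beta'$, and $\|\Delta\theta\|_2\|\tilde\beta\|_2\le\|h\|_2+\kappa\|\Delta\beta\|_2$. Hence $\|h\|_2\asymp d$. Also $\ip{g^\circ}h=0$ by \eqref{orth}. Applying Lemma \ref{dev} to the three terms of $h$ gives, whenever $\|g\|_*\le C$,
\begin{equation}\label{loc}
|\ip hg_n-\ip hg|\le C\eta\,\big(d+\eta+\|\Delta\beta\|_1/\sqrt s\big).
\end{equation}
Finally, \eqref{phihat} implies $\|\hat\theta(\hat\phi-\phi^\circ)\|_2\le2\|\hat\theta\phi^\circ-\hat a\|_2\le Cd$. Therefore
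\[
\kappa^{-1}\|\hat\phi-\phi^\circ\|_2\le\|\theta^\circ(\hat\phi-\phi^\circ)\|_2\le Cd+2\kappa\|\Delta\theta\|_2\le Cd .
\]
To prove \eqref{rate} it thus suffices to show that $d\le C\eta$.

\begin{proof}[Proof of Theorem \ref{stat}]
Minimise $\ip gg_n$, where $g=(a,-\theta\beta')$, over the points of $\mathcal K$ with $s$-sparse $\beta$. The difference $h=\hat g-g^\circ$ has the form \eqref{hform} with $(\tilde\theta,\tilde\beta)=(\hat\theta,\beta^\circ)$. We have $\ip h{h+2g^\circ}_n\le0$ and $\|\Delta\beta\|_1\le\sqrt{2s}\,d$. So \eqref{loc} gives $cd^2\le C\eta(d+\eta)$, that is, $d\le C\eta$.

For the lower bound take $x$ to be standard white noise and $\sigma=1$. Then $f_w$ is pointwise Lipschitz in $(\beta,\phi,\theta)$, and \eqref{kl} gives $\mathrm{KL}\le CT\|\Theta-\tilde\Theta\|_2^2$. We perturb one block at a time, starting from $\phi=\theta=1$ and the first coordinate vector for $\beta$.

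For $\beta$, add $\delta$ times the elements of a $c$-separated family of $e^{cs\log r}$ unit vectors, each $(s-1)$-sparse and vanishing in the first coordinate. For $\phi$, put $Q=\lceil p/2\rceil$ and use
\[
\phi(e^{i\omega})=1+\delta e^{iQ\omega}\sum_l\xi_lF_Q(\omega-\omega_l),\qquad \xi_l=\xi_{-l}\in\{-1,1\},
\]
with indices modulo $Q$. These are real polynomials of degree at most $p$ with constant term one. They satisfy $\|\phi-1\|_\infty\le\delta$ and $\phi(e^{i\omega_l})=1+\delta\xi_l$. By Parseval's identity on $2Q$ nodes, their squared distances are at least $c\delta^2$ times the normalised Hamming distances of the $\xi$. The Varshamov--Gilbert bound gives $e^{cp}$ of them that are $c\delta$-separated. The same construction works for $\theta$.

Apply Fano's inequality, or the two-point bound when the family has bounded size \cite[Chapter 2]{tsy}. With $\delta^2=c\min(1,u/T)$ this gives a lower bound $c\delta$ for each $u\in\{s\log r,p,q\}$. Take the largest.
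\end{proof}

\begin{lemma}\label{refine}
There is a constant $\delta_0>0$ with the following property. If $\eta\le c$ and the event of Lemma \ref{dev} holds, then the refinement achieves $d\le C\eta$ from any pilot within $\delta_0$ of $\beta^\circ$.
\end{lemma}

\begin{proof}
At the true parameters, the filter in \eqref{gn} equals $g^\circ+R$, where
\[
R=\big(0,(\theta^\circ-\tilde\theta)(\beta^\circ-\tilde\beta)'\big).
\]
At the minimiser it equals $g^\circ+R+h$, with $h$ as in \eqref{hform}. Comparing the two objective values,
\[
\ip h{h+2g^\circ+2R}_n\le\lambda\big(2\sqrt s\|\Delta\beta\|_2-\|\Delta\beta\|_1\big).
\]
Choose the constant in $\lambda$ to absorb the $l_1$ term of \eqref{loc}. Then $cd^2\le Cd\|R\|_2+C\eta(d+\eta)$, so
\[
d\le C_2\big(\|\theta^\circ-\tilde\theta\|_2\|\beta^\circ-\tilde\beta\|_2+\eta\big).
\]
Projection onto $\mathcal B$ does not increase the error of the pilot. The first step thus has $d_1\le C_2(2\kappa\delta_0+\eta)$, and later steps have $d_{i+1}\le C_2(d_i^2+\eta)$. For small $\delta_0$ and $\eta$, induction gives $d_i\le\min\{1/(2C_2),1/(2\kappa)\}$. This keeps $\|\tilde\beta\|_2\ge1/(2\kappa)$ and yields $d_{i+1}\le d_i/2+C_2\eta$.
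\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
By Lemma \ref{refine}, it suffices to show that the pilot has error $O(\sqrt\delta)$. We fix $\delta$ first and then take the constant in the sample size condition large.

\emph{Independence of the blocks.} By (b) and Bernstein's inequality for polynomials, $1/\phi^\circ$ and $1/\theta^\circ$ are bounded on $|z|\le1+c/M$. Their coefficients are therefore $O(e^{-cj/M})$. Together with (c), this gives $\|\E w_tw_{t+j}'\|_{\rm op}\le CM^Ce^{-c|j|/M}$. The discarded blocks are longer than a large multiple of $M\log r$. By \eqref{kl}, we may treat the retained blocks as independent, at a total variation cost of $r^{-2}$.

\emph{The target.} If $q\le p$, let $g^\dagger=g^\circ$ and $\alpha^\circ=\theta^\circ$. Otherwise let $g^\dagger=g^\bullet$ and $\alpha^\circ=1/\phi^\circ$. In either case $g^\dagger=(a^\dagger,-\alpha^\circ\beta^{\circ\prime})$, where $a^\dagger$ is feasible in Step 3. Moreover $\|\alpha^\circ\|_\infty\le\kappa$, and $\alpha^\circ$ is $\kappa^3m$-Lipschitz in $\omega$. Put
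\[
\alpha^\dagger=\sum_l\alpha^\circ(e^{i\omega_l})F_Q(\omega-\omega_l).
\]
A node $j$ steps away from $\omega$ has weight $O(j^{-2})$. Hence
\[
\|\alpha^\dagger-\alpha^\circ\|_\infty\le C(m/Q)\log(Q/m)\le\delta
\]
for a suitable $Q=C_\delta m$. Also $\alpha^\dagger=\kappa\alpha_\zeta$ for some $\zeta$ in the cube.

\emph{Screening.} Every $h$ in Step 4, and so every iterate $g$, has supremum norm at most a constant $C$ that does not depend on $\delta$. Since $|\ip g{h}|\le C\|h\|_2$ for all filters $h$, we have $\|G\|_F\le C$.

Condition on the earlier blocks and put $\nu^2=(\log r)/T$. A fixed $\alpha$ of degree below $Q$ has $\|\alpha\|_\infty\le\sqrt{2Q}\|\alpha\|_2$, and $Q\nu^2\le C_\delta$. So \eqref{hw} gives, with probability at least $1-r^{-5}$,
\[
|\alpha'(\hat G_k-G_k)|\le C_\delta\nu\|\alpha\|_2 ,
\]
and likewise for $\check G_k$. Apply this on the first block with $\alpha=G_k$ and with each coordinate vector. Apply it on the second block with $\alpha=\hat G_k$. For all $k$ we obtain $\|\hat G_k\|_2\le\|G_k\|_2+C_\delta\nu\sqrt m$ and
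\[
\big|\hat G_k'\check G_k-\|G_k\|_2^2\big|
\le C_\delta\big(\nu\|G_k\|_2+\nu^2\sqrt m\big)
\le\tfrac12\|G_k\|_2^2+\frac{\delta^2}{2s}.
\]
The last step uses $T\ge Cs\sqrt m\log r$. Thus $\|G_k\|_2^2\ge\delta^2/(3s)$ on $\hat S$, and $\|G_k\|_2^2\le3\delta^2/s$ off $\hat S$. It follows that
\[
|\hat S|\le Cs/\delta^2,\qquad \|G(\beta^\circ-\beta^\circ_{\hat S})\|_2\le C\delta ,
\]
where $\beta^\circ_{\hat S}$ is $\beta^\circ$ with its entries outside $\hat S$ set to zero.

\emph{Progress.} Steps 2 and 3 guarantee that $\ip gh_n\le\ip g{(a^\dagger,-\alpha^\dagger\beta^{\circ\prime}_{\hat S})}_n$. The filters here have $\|\cdot\|_*\le C/\delta$. By Lemma \ref{dev}, the population version of this inequality holds up to $C_\delta\eta\le\delta$. Replacing $\beta^\circ_{\hat S}$ by $\beta^\circ$, and then $\alpha^\dagger$ by $\alpha^\circ$, costs $C\delta$. Therefore $\ip gh\le\ip g{g^\dagger}+C\delta$.

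Put $\mathcal E=\ip{g-g^\dagger}{g-g^\dagger}$. By \eqref{orth}, $g^\dagger$ is orthogonal to $h-g$ and to $g^\dagger-g$. So
\[
\ip{g-g^\dagger}{h-g}=\ip g{h-g}\le\ip g{g^\dagger-g}+C\delta=-\mathcal E+C\delta .
\]
The updated error is at most $(1-2\delta)\mathcal E+C\delta^2$. After $J$ rounds $\mathcal E\le C\delta$, and the constant coefficient of $-g^x$ is within $C\sqrt\delta$ of $\beta^{\circ\prime}$. The failure probabilities total at most $C_\delta r^{-2}\le1/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spr}]
If the condition concerns $\phi$, put $(g^\dagger,\chi^\circ)=(g^\bullet,\phi^\circ)$. If it concerns $\theta$, put $(g^\dagger,\chi^\circ)=(g^\circ,1/\theta^\circ)$. In both cases
\[
\chi^\circ g^\dagger=(\phi^\circ,-\beta^{\circ\prime}),\qquad \operatorname{Re}\chi^\circ\ge c_0:=\kappa^{-1}\cos\gamma .
\]
In the first case $g^y=1$ in every round. In the second, $g^y$ remains a polynomial with constant term one. So \eqref{orth} gives $\ip{g^\dagger}h=0$ for every $h$ in \eqref{dir}.

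There is a feasible $\chi$ with $\|\chi-\chi^\circ\|_\infty\le\delta$. In the first case take $\phi^\circ$ itself. In the second take a Fej\'er mean of the $\kappa^3q$-Lipschitz function $1/\theta^\circ$. Together with $(\phi^\circ,\beta^\circ)$, this gives the feasible direction
\[
h^\circ=\chi^\circ(g-g^\dagger)+(\chi-\chi^\circ)g .
\]
Put $\Delta=g-g^\dagger$ and $\mathcal E=\ip\Delta\Delta$. Then $\ip\Delta{\chi^\circ\Delta}=\int(\operatorname{Re}\chi^\circ)\,\Delta f_w\Delta^*\ge c_0\mathcal E$, and hence
\[
\ip g{h^\circ}\ge c_0\mathcal E-C\delta(1+\mathcal E).
\]
During the $J$ rounds, all degrees are at most $C_\delta M$ and all norms $\|\cdot\|_*$ are at most $C_\delta$. For small $\eta$, Lemma \ref{dev} shows that the chosen $h$ obeys the same lower bound, with a larger $C$. Also $\ip hh\le C(1+\mathcal E)$. For small $\delta$, the updated error is therefore
\[
\mathcal E-2\delta\ip gh+\delta^2\ip hh\le(1-c_0\delta)\mathcal E+C\delta^2 .
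\]
After $J$ rounds $\mathcal E\le C\delta$, and Lemma \ref{refine} applies.
\end{proof}

The reduction rests on the following construction.

\begin{lemma}\label{profile}
For every $\gamma>\pi/2$ there are a function $\Phi$ and an even, periodic, real-analytic function $\rho(\omega)\in(0,1)$ with the following properties. The function $\Phi$ is holomorphic and zero-free near the closed unit disc, has real coefficients, and satisfies $\Phi(0)>0$. On the circle,
\[
|\arg\Phi|<\gamma,\qquad \rho(1-\rho)=|\Phi|^{-2},\qquad \int\rho\,\Phi=0 .
\]
\end{lemma}

\begin{proof}
Fix $1<\alpha<\min(2,2\gamma/\pi)$. For $0<\xi<1$, the function $P_0(z)=(1-\xi z)/(1+\xi z)$ has positive real part on the closed disc. Put $I(\nu)=\int P_0^{-\alpha}1_{\{|\omega|>\nu\}}$, which is real. As $\xi\uparrow1$,
\[
\operatorname{Re}P_0^{-\alpha}\to\cos(\alpha\pi/2)\,|\cot(\omega/2)|^\alpha
\]
boundedly on $|\omega|\ge\pi/2$. We can therefore fix $\xi$ with $I(\pi/2)<0$. Since $I(0)=1$, we can also fix $\nu_0\in(0,\pi/2)$ with $I(\nu_0)>0$.

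For $\nu\in[\nu_0,\pi/2]$ and small $\tau>0$, add a sharp resonance:
\[
P(z)=P_0(z)+\frac{\sqrt\tau}{1+\tau-ze^{-i\nu}}+\frac{\sqrt\tau}{1+\tau-ze^{i\nu}} .
\]
This function has real coefficients, and $\operatorname{Re}P\ge\operatorname{Re}P_0\ge c$ on the closed disc.

Write $\omega=\nu+\tau x\in[0,\pi]$. As $\tau\to0$, $\sqrt\tau P(e^{i\omega})\to1/(1-ix)$ together with its derivatives in $x$, locally uniformly in $x$ and uniformly in $\nu$. Moreover $\sqrt\tau|P|\le C\sqrt\tau+C/(1+|x|)$. For small $\tau$, it follows that $|P|$ has a unique maximiser $\omega_*=\nu+O(\tau)$ on $[0,\pi]$. This maximiser is nondegenerate and continuous in $\nu$. Set
\[
\Phi=2\|P\|_\infty^\alpha P^{-\alpha},\qquad
\rho=\tfrac12+\operatorname{sign}(|\omega|-\omega_*)\sqrt{\tfrac14-|\Phi|^{-2}} .
\]
The radicand is real-analytic and vanishes only at $\pm\omega_*$, to order exactly two. Hence $\rho$ is real-analytic. The first two displayed properties of the lemma hold by construction.

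As $\tau\to0$, we have $P\to P_0$ and $\rho\to1_{\{|\omega|>\nu\}}$ almost everywhere, while $P^{-\alpha}$ stays bounded. So $\int\rho P^{-\alpha}\to I(\nu)$. For a fixed small $\tau$, this real integral is continuous in $\nu$ and has opposite signs at $\nu_0$ and $\pi/2$. Choose $\nu$ at which it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Take $\Phi$ and $\rho$ from Lemma \ref{profile}, and put $H=\rho\Phi$. This function is holomorphic near the circle, and its Laurent coefficients $H_u$ are real, with $H_0=0$. If $\log\rho=\sum_jc_je^{ij\omega}$, put $\Gamma(z)=\exp(c_0/2+\sum_{j\ge1}c_jz^j)$. Then $\Gamma$ is holomorphic and zero-free near the closed disc, and $|\Gamma|^2=\rho$ on the circle. From $\rho(1-\rho)=|\Phi|^{-2}$ we get
\begin{equation}\label{ident}
\frac{1+|H|^2}{\Phi}=\bar H,\qquad
\frac{1+|H|^2}{|\Phi|^2}+\frac1{|\Phi\Gamma|^2}=1 .
\end{equation}
Set $\sigma=1/(\Phi(0)\Gamma(0))$. By Jensen's formula, $\sigma^2=\exp\int\log(1-\rho)<1$. Constants below depend only on $\gamma$. A quantity is \emph{negligible} if it is $O(r^{-A})$ for every fixed $A$. Put
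\begin{gather*}
k=\lfloor\sqrt m\,(\log r)^{-1.7}\rfloor,\qquad K=\lfloor\sqrt m\,(\log r)^{-1.6}\rfloor,\qquad N=kK,\\
\Lambda=\lceil(\log r)^{1.1}\rceil,\qquad D_0=7N\Lambda,\qquad D_1=D_0\Lambda .
\end{gather*}
Then $m/D_1\ge c\Lambda$, and $(N,k,r,s)$ lies in the range of Conjecture \ref{conj}.

\emph{Step 1: frequency bands.} Let $I_l=[\pi(l-1)/k,\pi l/k]$ for $l=1,\dots,k$. Let $I_l^-$ be $I_l$ shortened by $1/N$ at each end. Let $W$ be the multiple of $F_{7N}^\Lambda$ with $\int_{-\pi}^\pi W\,d\omega=1$. Its degree is below $D_0$, and the normalising factor is $O(D_0)$. Since $F_{7N}\le(\pi/7)^2<1/4$ for $1/N\le|\omega|\le\pi$, the kernel $W$ is negligible there. Define $V_l$ by $V_l(0)=0$ and
\[
V_l'=\frac{2\pi}{|I_l^-|}\;W*1_{I_l^-\cup(-I_l^-)} .
\]
Each $V_l'$ is an even, nonnegative trigonometric polynomial of degree below $D_0$, and $\sum_lV_l'\le Ck$. On $[0,\pi]$, the function $V_l$ rises from $0$ to $2\pi$, and only a negligible part of the rise occurs outside $I_l$. On $I_l$ we have $V_l'\ge k$, except within $2/N$ of the ends.

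\emph{Step 2: a model for each clique.} Identify $U$ with $(j_1,\dots,j_k)\in\{1,\dots,K\}^k$, and put
\[
B(\omega)=e^{i\vartheta(\omega)},\qquad \vartheta(\omega)=D_1\omega+\sum_lj_lV_l(\omega).
\]
The function $B$ is entire and $2\pi$-periodic. For real $\omega$ it satisfies $|B|=1$ and $B(-\omega)=\overline{B(\omega)}$.

The trigonometric polynomial $\vartheta'-D_1$ has degree below $D_0$ and is $O(N)$ on the real line. It is therefore $O(N)$, and so at most $D_1/2$ in modulus, on the strip $|\operatorname{Im}\omega|\le1/D_0$. For real $\omega$ and $0\le\tau\le1/D_0$, this gives
\[
|B(\omega+i\tau)|\le e^{-D_1\tau/2},\qquad \big|\log|B(\omega\pm i\tau)|\big|\le2D_1\tau .
\]
Shift the contour of integration up by $1/D_0$. The Fourier coefficients of $\Phi(B)-\Phi(0)$ and $\Gamma(B)-\Gamma(0)$ at indices $j\le0$ are then seen to be $O(e^{-\Lambda/2-|j|/D_0})$. Shifting by $\pm c/D_1$ shows that the $j$th coefficients of $\Phi(B)$, $\Gamma(B)$ and $H(B)$ are $O(e^{-c|j|/D_1})$.

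Consequently there are real polynomials $\phi,\theta$, of degree below $m$ and with constant term one, such that
\begin{equation}\label{approx}
\phi-\Phi(B)/\Phi(0)\quad\text{and}\quad\theta-\Gamma(B)/\Gamma(0)
\end{equation}
are uniformly negligible on the circle. Since $\Phi$ and $\Gamma$ have holomorphic logarithms, $\phi$ and $\theta$ have winding number zero. They thus have no zeros in the disc, and (b) follows from the maximum principle for large $\kappa$. Also $|\arg\phi|\le\gamma$.

Next define $N$ functions that do not depend on $U$:
\[
\psi_{lj}(\omega)=H\big(e^{i(D_1\omega+jV_l(\omega))}\big)\,1_{\{|\omega|\in I_l\}},\qquad l\le k,\ j\le K .
\]
Let $\tilde\psi_{lj}$ be the Fourier series of $\psi_{lj}$ truncated to indices of modulus below $m$. Its coefficients are real. Put $\psi=\sum_l\tilde\psi_{lj_l}$.

On the $l$th band, the terms of $\vartheta$ belonging to other bands are negligible modulo $2\pi$. So $\sum_l\psi_{lj_l}-H(B)$ is negligible outside the band endpoints. Truncation multiplies supremum norms by at most $2m$, and the Fourier tail of $H(B)$ is negligible. Hence $\psi-H(B)$ is uniformly negligible.

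Let $v=1_S/\sqrt s$. Define $\mathbb P_{U,S}$ to be the REGARMA model with the above $\phi,\theta,\sigma$ and
\[
\beta=v/\Phi(0),\qquad f_x=I+|\psi|^2vv' .
\]
Its predictors are $2m$-dependent, so it belongs to $\mathcal M$ for large $\kappa$. The prior is obtained by drawing $U$ and $S$ as in Conjecture \ref{conj}.

Compare $\mathbb P_{U,S}$ with the process in which $y$ is standard white noise and
\begin{equation}\label{reverse}
x_t=v\,\psi(L)y_t+z_t ,
\end{equation}
where $z$ is independent standard white noise in $\mathbb R^r$. Under both laws, the component of $x$ orthogonal to $v$ is white noise independent of $(y,v'x)$. Under \eqref{reverse}, the pair $(y,v'x)$ has spectral density
\[
\begin{pmatrix}1&\bar\psi\\ \psi&1+|\psi|^2\end{pmatrix}.
\]
By \eqref{ident} and \eqref{approx}, it has the same density under $\mathbb P_{U,S}$, up to a negligible error. In particular $\operatorname{Var}(y_t)=1+o(1)$. By \eqref{kl}, the two laws of the sample are at negligible total variation distance.

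\emph{Step 3: the dictionary has small norm.} We claim that
\begin{equation}\label{gram}
\Big\|\sum_{l,j}\xi_{lj}\psi_{lj}\Big\|_2^2\le\frac Ck\sum_{l,j}\xi_{lj}^2 .
\end{equation}
The bands are disjoint, so it suffices to treat one $l$. For an integer $u\ne0$, consider
\[
\int_{I_l}\Big|\sum_j\xi_je^{iujV_l(\omega)}\Big|^2d\omega .
\]
On the part where $V_l'\ge k$, substitute $x=V_l(\omega)\in[0,2\pi]$. Orthogonality bounds this part by $2\pi\|\xi\|_2^2/k$. The remaining part has length at most $4/N$ and contributes at most $4K\|\xi\|_2^2/N=4\|\xi\|_2^2/k$. Now expand $H=\sum_{u\ne0}H_uz^u$ and use $\sum_u|H_u|<\infty$ with the triangle inequality. This proves \eqref{gram}. It is here that $H_0=0$ is needed.

\emph{Step 4: the reduction.} Let $\varphi$ be the standard normal density, and let $\mu_0=c/\sqrt{\log r}$. Replace each one in the input matrix by a draw from $N(\mu_0,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu_0))_+$. For small $c$, a fair bit becomes a standard normal variable up to total variation $r^{-3}$.

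Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. Up to total variation $o(1)$, we obtain matrices $A_1,A_2$ that are independent given $(U,S)$. Each is standard Gaussian noise, plus $\mu1_U1_S'$ under $H_1$, where $\mu=\mu_0/\sqrt2$.

Generate standard white noise $y_t$ for $1-m\le t\le T+m$. Let $Y$ be the $T\times N$ matrix with columns $(\tilde\psi_{lj}(L)y_t)_{t\le T}$. It is the product of a Toeplitz matrix formed from $y$ and the matrix of coefficients of the $\tilde\psi_{lj}$. The first factor has norm at most $\max_\omega|\sum_ty_te^{it\omega}|$. This is $O(\sqrt{T\log r})$ with probability $1-o(1)$, by a Gaussian union bound over a grid. The second factor has squared norm at most $C/k$, by \eqref{gram}. Therefore, with probability $1-o(1)$,
\[
\|Y\|_{\rm op}^2\le CT(\log r)/k\le Cs(\log r)^{-1.3}\le\mu^2s .
\]
On this event put $R=Y/(\mu\sqrt s)$, and output $y_1,\dots,y_T$ together with
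\[
X=RA_1+(I-RR')^{1/2}Z ,
\]
where $Z$ is a new standard Gaussian $T\times r$ matrix. Off this event, output anything.

Given $y$, the matrix $X$ is standard Gaussian noise under $H_0$. Under $H_1$ it is standard Gaussian noise plus $Y1_Uv'$, which is \eqref{reverse}. Up to total variation $o(1)$, this polynomial-time map thus sends $H_0$ to white noise and $H_1$ to a sample from $\mathbb P_{U,S}$. Part (i) follows.

\emph{Step 5: estimation and forecasting.} For (ii), run the estimator on the output and normalise it to a unit vector $\hat v$, chosen arbitrarily if $\hat\beta=0$. Reject $H_0$ if $\|A_2\hat v\|_\infty>2\sqrt{\log r}$. Under $H_0$ this has probability $o(1)$. The hypotheses imply $s\ge\sqrt m\log^4r$. So under $H_1$, whenever $|\hat v'v|\ge m^{-1/4}$, the entries of $A_2\hat v$ indexed by $U$ have conditional means of modulus at least $\mu\log^2r$. The test then rejects with conditional probability $1-o(1)$. By Conjecture \ref{conj}, the event $|\hat v'v|\ge m^{-1/4}$ has probability $o(1)$.

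For (iii), apply the map to $A_2$ as well, to obtain the second sample. Given $\delta>0$, choose $A$ with $\E\min(\xi^2,A)\ge1-\delta$ for a standard normal $\xi$. Reject with probability $\min\{(y_T-\hat y_T)^2,A\}/A$. Under white noise, $y_T$ is independent of the forecast. Shifting a centred normal variable makes its modulus stochastically larger, so the rejection probability under $H_0$ is at least $(1-\delta)/A-o(1)$. By Conjecture \ref{conj}, the same holds under $H_1$. The mean squared error is therefore at least $1-\delta-o(1)$, for every $\delta>0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{arr} A. Ahmed, B. Recht and J. Romberg. Blind deconvolution using convex programming. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{basu} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 2015.
\bibitem{br} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
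\bibitem{betan} R. Betancourt and H. Kelejian. Lagged endogenous variables and the Cochrane--Orcutt procedure. \emph{Econometrica} 49, 1981.
\bibitem{bb} M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020. arXiv:2005.08099.
\bibitem{bbh} M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem{bdt} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
\bibitem{chron} I. Chronopoulos, K. Chrysikou and G. Kapetanios. High dimensional generalised penalised least squares. Preprint, 2023.
\bibitem{durbin} J. Durbin. Estimation of parameters in time-series regression models. \emph{J. R. Stat. Soc. B} 22, 1960.
\bibitem{fw} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
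\bibitem{gril} Z. Griliches. A note on serial correlation bias in estimates of distributed lags. \emph{Econometrica} 29, 1961.
\bibitem{hv} H. Haselimashhadi and V. Vinciotti. Penalised inference for autoregressive moving average models with time-dependent predictors. arXiv:1412.5870, 2014.
\bibitem{jl} I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 2009.
\bibitem{lljb} K. Lee, Y. Li, M. Junge and Y. Bresler. Blind recovery of sparse signals from subsampled convolution. arXiv:1511.06149, 2015.
\bibitem{lwb} K. Lee, Y. Wu and Y. Bresler. Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. arXiv:1312.0525, 2013.
\bibitem{ljung} L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. \emph{IEEE Trans. Automat. Control} 22, 1977.
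\bibitem{mawu} Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 2015.
\bibitem{nardi} Y. Nardi and A. Rinaldo. Autoregressive process modeling via the lasso procedure. \emph{J. Multivariate Anal.} 102, 2011.
\bibitem{nest} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem{nobari} K. S. Nobari and A. Gibberd. $\ell_1$-regularized generalized least squares. arXiv:2405.10719, 2024.
\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{soder} T. S\"oderstr\"om. Convergence properties of the generalised least squares identification method. \emph{Automatica} 10, 1974.
\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wang} H. Wang, G. Li and C.-L. Tsai. Regression coefficient and autoregressive order shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 69, 2007.
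\bibitem{wu} R. Wu and Q. Wang. Shrinkage estimation for linear regression with ARMA errors. \emph{J. Statist. Plann. Inference} 142, 2012.
\bibitem{zwj} Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\end{thebibliography}

\end{document}
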